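\documentclass[11pt]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Lim}{\mathsf{Lim}}
\newcommand{\Avg}{\mathsf{Avg}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Sim}{\mathcal{S}}
\newcommand{\xin}{x_{\mathrm{in}}}

\title{Approximating Timed Simulation Distances for Automata with Bounded Clocks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Chatterjee and Prabhu defined three simulation distances between timed systems. They measure, over non-Zeno runs, (1)~the maximal, (2)~the eventual maximal, and (3)~the long-run average mismatch between global event times. Their main theorem says that, for timed automata with bounded clocks, one can decide whether each distance is finite and, if so, compute it within any prescribed error. We give a short proof of this theorem. As in their work, rounding reduces the problem to a game with one integer counter. We solve this game for all three objectives with a single criterion, which asks for a set of configurations with certain closure properties. The only result that the proof takes from the literature is B\"uchi's theorem that the monadic second-order theory of $(\NN,<)$ is decidable. No theorem on energy games or mean-payoff games is needed.
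\end{abstract}

\section{Introduction}

A timed simulation distance measures how closely a specification $A_s$ can follow the timing of an implementation $A_r$. In each round of a game, player~2 picks a step of $A_r$ and player~1 answers with a step of $A_s$. Player~1 must reproduce the observations, and she tries to keep the two elapsed times close. Chatterjee and Prabhu~\cite{CP12} score a play by the supremum, the limit superior, or the long-run average of the mismatch. A play in which the time of $A_r$ converges, called a \emph{Zeno} play, scores~$0$. Their main result~\cite[Theorem~5]{CP12} is an algorithm that approximates the three game values for timed automata with bounded clocks.

Once times are rounded to integers, the mismatch is an integer counter attached to a finite graph. The difficulty is that this counter is unbounded. Since Zeno plays score~$0$, arbitrarily large counter values can matter even when the distance is zero.

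\begin{example}[Unbounded Transient Mismatch]\label{ex:transient}
Let both automata have one clock, reset on every edge, and two locations with observations $a$ and $b$. They start in $a$, and their edges allow the following durations.
\[
\begin{array}{c|ccc}
 & \quad a\to a\quad & \quad a\to b\quad & \quad b\to b\quad\\ \hline
A_r\ & 0 & 0 & 1\\
A_s\ & 1 & 0 & [0,1]
\end{array}
\]
By looping $n$ times in $a$, player~2 creates a mismatch of $n$. To make time diverge he must at some point move to $b$. There player~1 answers $n$ times with duration~$0$, and afterwards with duration~$1$. So the maximal distance is $\infty$, while the eventual and average distances are $0$. \qed
\end{example}

We therefore keep the whole counter, and reason about sets of configurations. A \emph{trap} is a set in which player~2 can keep the play. A \emph{refuge} is a part of a trap in which player~1 can stay, either without time advancing or at low cost. Player~2 can enforce a large payoff when the play starts in a trap without refuges, and otherwise player~1 can enforce a small one. The existence of such a trap is a monadic second-order statement about the counter values.

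This logic cannot add up costs, so the average objective needs one more idea. We certify a low average by a potential function. Only finitely many configurations are cheap, and a pigeonhole argument then bounds the potential explicitly. A bounded potential is just a finite list of sets.

\smallskip\noindent\textbf{Our Contributions.}
\begin{itemize}
\item[$\star$] We compute the exact values of the three counter games from one criterion (Theorem~\ref{thm:counter}). The proof consists of one lemma for each player and a translation into logic.
\item[$\star$] We deduce the approximation theorem for bounded-clock timed automata (Theorem~\ref{thm:main}). It covers all three distances, has the same error bound as in~\cite{CP12}, and recognizes infinite distances exactly. Like the original statement, it gives no bound on the running time.
\end{itemize}

\noindent\textbf{Related Work.}
The maximal distance without the Zeno condition was studied in~\cite{HMP05}. The work~\cite{CP12} also has conference and journal versions~\cite{CP13,CP15}; our comparisons refer to the arXiv text. That text first solves games for the negative part of the counter, using algorithms and strategy theorems for energy parity and mean-payoff parity games. For the absolute value of the counter, which the timed theorem needs, it appeals to the same techniques and to results on two-dimensional games. None of this is used here. We also avoid its step from an infinite maximal value to infinite eventual and average values. Example~\ref{ex:transient} shows that this step fails when Zeno plays score~$0$. The reduction in Section~\ref{sec:timed}, by regions, integer ticks and rescaling, is due to Chatterjee and Prabhu, and we include a proof of it.

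The closest later work is on average-energy games~\cite{BMRLL18} with a nonnegative counter and no Zeno condition. In that setting a bounded average is achievable exactly when a bounded counter is~\cite{LLZ16}. The threshold problem is decided in~\cite{BHMRZ17}, which also exploits the finite number of cheap configurations, through density estimates and pushdown games.

Our ingredients have familiar sources. Arguing with traps follows Zielonka~\cite{Zie98}. Applying monadic logic to counter and pushdown graphs goes back to Muller and Schupp~\cite{MS85}, and it is used for boundedness games in~\cite{CF13}. Our potentials are the energy progress measures of~\cite{BCDGR11}, and our bound on them is an analogue of the usual bound on the initial credit in a finite energy game. Making visits to a B\"uchi set rarer and rarer is the standard device from mean-payoff parity games~\cite{CHJ05}.

\section{Timed Automata and Simulation Distances}\label{sec:defs}

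This section recalls the setting of~\cite{CP12}.

\smallskip\noindent\textbf{Timed Automata.}
A timed automaton has finitely many locations and edges, and a nonempty finite set of clocks. Each location carries an observation and an invariant. Each edge carries a guard and a set of clocks to reset. Invariants and guards are Boolean combinations of constraints $z\le k$ and $k\le z$, with $z$ a clock and $k\in\NN$. A \emph{state} is a location together with nonnegative real clock values that satisfy its invariant.

A \emph{step} of duration $\Delta\ge0$ lets all clocks grow by $\Delta$ while the invariant holds. It then takes an edge whose guard holds, sets the clocks of that edge to $0$, and must arrive at a state. (Pure delays, if wanted, are steps along unguarded self-loops.) As in~\cite{CP12}, every state is required to have a step. The clocks are \emph{bounded} if, for some $c_{\max}\in\NN$, every invariant implies $z\le c_{\max}$ for all clocks $z$.

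\smallskip\noindent\textbf{Objectives.}
For a sequence $u=(u_n)_{n\ge0}$ of nonnegative reals, let
\[
\Max(u)=\sup_n u_n,\qquad
\Lim(u)=\limsup_{n\to\infty}u_n,\qquad
\Avg(u)=\limsup_{n\to\infty}\frac1n\sum_{i<n}u_i .
\]
The letter $F$ denotes one of these three functions. In all our games, strategies may depend on the whole history. The \emph{value} of a game is the infimum, over strategies of player~1, of the supremum of the payoffs of the plays consistent with the strategy.

\begin{definition}[Simulation Distances]\label{def:sim}
Let $s_r,s_s$ be states of timed automata $A_r,A_s$. Starting from these states, in each round player~2 makes a step in $A_r$ and then player~1 makes a step in $A_s$. Let $\tau^r_n$ and $\tau^s_n$ be the total durations of their first $n$ steps. The payoff is
\begin{enumerate}
\item $0$, if the sequence $(\tau^r_n)$ is bounded;
\item otherwise $\infty$, if for some $n\ge0$ the two observations after $n$ rounds differ;
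\item otherwise $F\big((|\tau^r_n-\tau^s_n|)_{n\ge0}\big)$.
\end{enumerate}
The distance $\Sim_F(s_r,s_s)$ is the value of this game.
\end{definition}

These are the distances called $\mathsf{MaxDiff}$, $\mathsf{LimMaxDiff}$ and $\mathsf{AvgDiff}$ in~\cite{CP12}. Our indices are shifted by one, which changes none of the payoffs.

\section{Counter Games}\label{sec:counter}

In this section we define the discrete games and compute their values.

\subsection{Definitions and a Known Result}

\noindent\textbf{Games and Plays.}
A \emph{counter game} $G$ has a finite set $Q$ of states, an initial state $q_{\mathrm{in}}$, and a set $B\subseteq Q$. Every state has a nonempty finite set of \emph{challenges}. Every challenge has a nonempty finite set of \emph{replies}. Every reply has a target state and an integer weight.

A \emph{configuration} is a pair $x=(q,c)\in Q\times\ZZ$, and its \emph{cost} is $|x|=|c|$. In a round at $x$, player~2 picks a challenge of $q$ and player~1 picks a reply to it. If the reply has target $q'$ and weight $d$, it leads to $(q',c+d)$. For $t\ge0$, the number of configurations of cost at most $t$ is
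\[
N(t)=|Q|\cdot(2\lfloor t\rfloor+1).
\]

\noindent\textbf{Payoffs.}
A play $x_0x_1\ldots$ has payoff $0$ if it visits $B\times\ZZ$ only finitely often, and payoff $F(|x_0|,|x_1|,\ldots)$ otherwise. We write $\val_F(G)$, or just $\val_F$, for the value from $\xin=(q_{\mathrm{in}},0)$. For $F\in\{\Lim,\Avg\}$, the payoff does not change when finitely many configurations are removed from the start of a play.

\smallskip\noindent\textbf{Monadic Logic.}
Monadic second-order formulas over $(\NN,<)$ are built from $m<n$, $m=n$ and $n\in X$ with Boolean connectives, quantifiers over numbers, and quantifiers over arbitrary sets of numbers. Each constant is definable, and so is the relation $m=n+d$ for each fixed $d\in\ZZ$.

\begin{theorem}[B\"uchi~\cite{Buc62}]\label{thm:buchi}
It is decidable whether a given monadic second-order sentence is true in $(\NN,<)$.
\end{theorem}

\subsection{Traps and Refuges}

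Let $X$ be a set of configurations. A challenge at a configuration is an \emph{$X$-challenge} if all its replies lead into $X$. The set $X$ is a \emph{trap} if there is an $X$-challenge at every $x\in X$.

\begin{definition}[Refuges]\label{def:refuge}
Let $X$ be a trap, let $t,K\ge0$ be rationals, and let $b$ be the denominator of $t$.
\begin{enumerate}
\item A \emph{Zeno refuge} in $X$ is a nonempty set $Y\subseteq X$, disjoint from $B\times\ZZ$, such that every $X$-challenge at every $x\in Y$ has a reply leading into $Y$.
\item A \emph{$(t,K)$-refuge} in $X$ is a nonempty set $Y\subseteq X$ with a potential $e\colon Y\to[0,K]\cap\frac1b\ZZ$, such that every $X$-challenge at every $x\in Y$ has a reply leading to some $y\in Y$ with
\begin{equation}\label{eq:pot}
e(y)\le e(x)+t-|x|.
\end{equation}
\end{enumerate}
Let $P(t,K)$ be the statement that $\xin$ lies in a trap with no Zeno refuge and no $(t,K)$-refuge.
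\end{definition}

One can think of $e$ as the savings of player~1, who earns $t$ and pays $|x|$ in each round. Every configuration of a trap has an $X$-challenge, so~\eqref{eq:pot} gives
\begin{equation}\label{eq:window}
|x|\le t+K\qquad\text{for all $x$ in a $(t,K)$-refuge.}
\end{equation}

\begin{lemma}\label{lem:logic}
Given $G$, $t$ and $K$, one can decide $P(t,K)$. Given $G$, one can also decide whether $P(t,0)$ holds for all $t\in\NN$.
\end{lemma}

\begin{proof}
We write both statements as sentences and apply Theorem~\ref{thm:buchi}. Represent $(q,c)$ by $q$, the sign of $c$ (with $0$ counted as positive), and the number $n=|c|$. A set of configurations is then a tuple of $2|Q|$ subsets of $\NN$. Quantifiers over states, signs, challenges and replies are finite conjunctions or disjunctions. For fixed signs and a fixed weight $d$, the equation $c'=c+d$ fixes either $n'-n$ or $n'+n$. The first relation is definable, and so is the second, being finite. Hence $X$-challenges, traps and Zeno refuges are definable.

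A potential takes its values in a fixed finite set, so it is given by a partition of $Y$ into a fixed number of sets. For given values of $e(x)$ and $e(y)$, inequality~\eqref{eq:pot} compares $n$ with a constant. This yields a sentence for $P(t,K)$.

If $K=0$ and $t\in\NN$, then $e=0$ and~\eqref{eq:pot} reads $n\le t$. This is the only place where $t$ occurs in the sentence. So we may treat $t$ as a variable and quantify over it. \qed
\end{proof}

\subsection{Strategies for the Two Players}

We first show that player~1 does well if the criterion fails.

\begin{lemma}\label{lem:upper}
Suppose that $P(t,K)$ is false. Then $\val_{\Lim}\le t+K$ and $\val_{\Avg}\le t'$, where $t'$ is the largest fraction not exceeding $t$ with denominator at most $N(t+K)$.
\end{lemma}

\begin{proof}
Let $(F,u)$ be $(\Lim,t+K)$ or $(\Avg,t')$, and call a play \emph{good} if its payoff is at most $u$. Let $X$ be the set of configurations from which player~1 cannot ensure a good play. We must show that $\xin\notin X$.

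Whenever player~2 picks a challenge that is not an $X$-challenge, player~1 can reply outside $X$. She can then ensure a good play, because the payoff ignores finite prefixes. In particular, there is an $X$-challenge at every $x\in X$. So $X$ is a trap.

Suppose that $\xin\in X$. Since $P(t,K)$ is false, $X$ has a Zeno refuge or a $(t,K)$-refuge $Y$. Starting in $Y$, let player~1 answer $X$-challenges as in Definition~\ref{def:refuge}. At the first other challenge, she ensures a good play as above. We show that the plays with only $X$-challenges are good too, which contradicts $\emptyset\ne Y\subseteq X$.

Such a play stays in $Y$. If $Y$ is a Zeno refuge, its payoff is $0$. Otherwise all its costs are at most $t+K$ by~\eqref{eq:window}, which settles $F=\Lim$. For $F=\Avg$, consider a simple cycle made of transitions of the play. Summing~\eqref{eq:pot} around it shows that its mean cost is at most $t$. Its total cost is an integer and its length is at most $|Y|\le N(t+K)$, so its mean cost is at most $t'$. The transitions of any prefix of the play split into simple cycles and fewer than $|Y|$ others. Hence the payoff is at most $t'$. \qed
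\end{proof}

Next we show that player~2 does well if the criterion holds.

\begin{lemma}\label{lem:lower}
The following hold for all rationals $t,K\ge0$.
\begin{enumerate}
\item If $P(t,0)$ is true, then $\val_{\Lim}>t$.
\item If $P(t,K)$ is true and $K>t\cdot N(t)$, then $\val_{\Avg}\ge t$.
\end{enumerate}
\end{lemma}

\begin{proof}
In either case, let $X$ be a trap given by the hypothesis. Player~2 will use only $X$-challenges. We say that he can \emph{force} an event if he has a strategy of this kind under which the event occurs in every play after finitely many rounds, possibly none.

For a set $Z$ of configurations, let $Y_Z$ consist of those $x\in X$ from which he cannot force a visit to $Z$. Then $Y_Z$ is disjoint from $Z$, and every $X$-challenge at a configuration of $Y_Z$ has a reply leading into $Y_Z$. For $Z=B\times\ZZ$, a nonempty $Y_Z$ would be a Zeno refuge. So player~2 can force a visit to $B\times\ZZ$ from everywhere in $X$.

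\smallskip\noindent\emph{Part 1.}
For $Z=\{x:|x|>t\}$, a nonempty $Y_Z$ would be a $(t,0)$-refuge. So player~2 can repeat the following forever: play one round, force a visit to $B\times\ZZ$, and force a cost above $t$. Every resulting play has payoff at least $\lfloor t\rfloor+1$.

\smallskip\noindent\emph{Part 2.}
The \emph{excess} of a finite play $x_0\ldots x_n$ is $\sum_{i<n}(|x_i|-t)$. Let $b$ be the denominator of $t$. For $x\in X$, let $e(x)$ be the least $k\in\frac1b\NN$ such that player~2 cannot force an excess greater than $k$ from $x$. Put $e(x)=\infty$ if there is no such $k$.

If $e(x)$ is finite, then every $X$-challenge at $x$ has a reply satisfying~\eqref{eq:pot}. Indeed, put $k=e(x)+t-|x|$, and suppose that all replies to some $X$-challenge lead to configurations $y$ with $e(y)>k$. From each such $y$, player~2 can force an excess greater than $k$. (If $k<0$, the play with no rounds does it.) By starting with this challenge, he forces from $x$ an excess greater than $|x|-t+k=e(x)$. This contradicts the definition of $e(x)$.

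We claim that $e$ is nowhere zero. Consider the intervals
\[
[\,e(x),\,e(x)+t\,)\qquad\text{for $x\in X$ with $|x|\le t$ and $e(x)<\infty$.}
\]
Their total length is at most $t\cdot N(t)<K$, so some $j\in[0,K]$ lies in none of them. Let $Y=\{x\in X:e(x)\le j\}$, and suppose that $x\in Y$ and $y\in X$ satisfy~\eqref{eq:pot}. If $|x|>t$, then $e(y)\le e(x)\le j$. If $|x|\le t$, then $e(y)\le e(x)+t\le j$ by the choice of $j$. In both cases $y\in Y$. Thus $Y$, with the potential $e$, would be a $(t,K)$-refuge if it were nonempty. So $Y$ is empty, and the claim follows.

By the claim, player~2 can force a segment of positive excess from everywhere in $X$. Such a segment has at least one round. He now plays in stages $k=1,2,\ldots$. In stage $k$ he first forces a visit to $B\times\ZZ$; let $m$ be the number of rounds played so far. He then forces segments of positive excess, one after another, until a segment ends after $n>km$ rounds in total. At that moment
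\[
\frac1n\sum_{i<n}|x_i|\ \ge\ \frac{n-m}{n}\cdot t\ \ge\ \Big(1-\frac1k\Big)\cdot t .
\]
Every resulting play visits $B\times\ZZ$ infinitely often, and so has payoff at least $t$. \qed
\end{proof}

\subsection{Algorithms for the Three Objectives}

\begin{theorem}\label{thm:counter}
For every counter game $G$ and every $F\in\{\Max,\Lim,\Avg\}$, the value $\val_F(G)$ lies in $\QQ\cup\{\infty\}$ and can be computed from $G$.
\end{theorem}

\begin{proof}
\emph{The objective $\Lim$.}
All payoffs lie in $\NN\cup\{\infty\}$, and hence so does the value. By Lemmas~\ref{lem:upper} and~\ref{lem:lower}, $P(t,0)$ holds exactly when $\val_{\Lim}>t$. Use Lemma~\ref{lem:logic} to decide whether it holds for all $t\in\NN$. If so, the value is $\infty$. If not, test $t=0,1,\ldots$ and return the first $t$ for which it fails.

\smallskip\noindent\emph{The objective $\Avg$.}
Suppose that $\val_{\Avg}$ is finite. Take an integer $t>\val_{\Avg}$ and $K=t\cdot N(t)+1$. Then $P(t,K)$ is false by Lemma~\ref{lem:lower}, so $\val_{\Lim}$ is finite by Lemma~\ref{lem:upper}. Hence we may return $\infty$ when $\val_{\Lim}=\infty$.

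Otherwise put $T=\val_{\Lim}+1$ and $K=T\cdot N(T)+1$. Since $\Avg\le\Lim$, we have $\val_{\Avg}<T$. List the fractions in $[0,T]$ with denominator at most $N(T+K)$ as $0=u_0<\dots<u_p=T$. For every rational $t$ with $u_i<t<u_{i+1}$, the two lemmas give
\[
P(t,K)\ \Longrightarrow\ \val_{\Avg}\ge t,
\qquad\qquad
\neg P(t,K)\ \Longrightarrow\ \val_{\Avg}\le u_i .
\]
If $u_i<\val_{\Avg}<u_{i+1}$, a rational $t$ strictly between $\val_{\Avg}$ and $u_{i+1}$ would violate both conclusions. So $\val_{\Avg}=u_i$ for some $i<p$. By the same implications, this $i$ is the least index for which $P\big((u_i+u_{i+1})/2,K\big)$ is false. Lemma~\ref{lem:logic} lets us find it.

\smallskip\noindent\emph{The objective $\Max$.}
We allow player~2 to freeze the counter. Form $G'$ by adding to $G$ a copy of $G$ in which all weights are $0$. Give each original challenge a \emph{twin}, which has the same replies but with weight $0$ and with targets in the copy. The set $B$ of $G'$ consists of both copies of $B$. We claim that $\val_{\Max}(G)=\val_{\Lim}(G')$, which reduces this case to the first.

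Player~1 can use a strategy for $G$ in $G'$ by ignoring the freeze. Every cost in the actual play then occurs in the simulated play of $G$, and the two plays visit $B$ at the same times. So $\val_{\Lim}(G')\le\val_{\Max}(G)$.

Conversely, take a strategy for $G'$ that ensures a payoff of at most $t<\infty$. Player~1 follows it in $G$, pretending that player~2 uses the twin challenge at the first configuration of cost above $t$. If there is no such configuration, the payoff is at most $t$. If there is one, the cost in the simulated play stays at a constant above $t$. That play must therefore visit $B$ only finitely often, and the actual play has payoff $0$. So $\val_{\Max}(G)\le t$. \qed
\end{proof}

\section{Computation of the Distances on Timed Automata}\label{sec:timed}

We now turn the simulation game into a counter game, with an error of at most~$1$. Rescaling time then makes the error as small as desired.

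\subsection{Regions and Ticks}

A \emph{dated state} is a state together with a current date $\tau\in\RR$. We describe it by its location, the date $\tau$, and one date $r_z$ for each clock $z$, chosen so that $z$ has value $\tau-r_z$. A step of duration $\Delta$ moves the current date to $\tau'=\tau+\Delta$, and replaces $r_z$ by $\tau'$ for the clocks that it resets. The step has $\lfloor\tau'\rfloor-\lfloor\tau\rfloor$ \emph{ticks}.

The next lemma is the region construction of Alur and Dill~\cite{AD94}, with ticks added. We prove it by viewing regions as orbits, as in~\cite{BL12}.

\begin{lemma}\label{lem:regions}
For a timed automaton with bounded clocks, one can compute a finite partition of the dated states into \emph{regions}, each with a single location, and a finite set of \emph{arcs} $R\xrightarrow{d}R'$, with the following property. A dated state in $R$ has a step with $d$ ticks into $R'$ if and only if $R\xrightarrow{d}R'$ is an arc.
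\end{lemma}

\begin{proof}
The increasing bijections $f\colon\RR\to\RR$ with $f(0)\in\ZZ$ and $f(u+1)=f(u)+1$ form a group. Each of them preserves the comparisons $u\le v+k$ for $k\in\ZZ$, and the differences $\lfloor u\rfloor-\lfloor v\rfloor$. So applying $f$ to all dates maps steps to steps with the same number of ticks. Let the regions be the orbits of this action. If one member of $R$ has a step with $d$ ticks into $R'$, then all members do, and we make $R\xrightarrow{d}R'$ an arc.

Two dated states lie in the same orbit exactly when they have the same location, the same integers $\lfloor\tau\rfloor-\lfloor r_z\rfloor$, and the same ordering, including ties, of the fractional parts of $0$, $\tau$ and the $r_z$. (To obtain $f$, interpolate linearly between corresponding fractional parts and add an integer.) Since $0\le\tau-r_z\le c_{\max}$, there are finitely many regions, and we can list a rational representative of each.

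A step from a representative ends at a date $\tau'\in[\tau,\tau+c_{\max}]$. The points of $\ZZ$ and of the sets $r_z+\ZZ$ cut this range into finitely many points and intervals. Whether a given edge can be taken, the number of ticks, and the target region depend only on the piece that contains $\tau'$. Testing one rational date in each piece yields all arcs. \qed
\end{proof}

\subsection{Reduction to a Counter Game}

Let $A_r,A_s$ have bounded clocks, and let $s_r,s_s$ be states of them. We define a counter game $G(A_r,s_r,A_s,s_s)$ as follows.
\begin{itemize}
\item A state is a tuple $(R_r,R_s,\beta,\varepsilon)$ of a region of each automaton and two bits. The bit $\beta$ records a tick of $A_r$, and $\varepsilon$ records a difference in observations. The set $B$ consists of the states with $\beta=1$.
\item The initial state has the regions of $s_r$ and $s_s$, both dated $0$. It has $\beta=0$, and it has $\varepsilon=1$ exactly when the observations of $s_r$ and $s_s$ differ.
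\item The challenges are the arcs $R_r\xrightarrow{d}R_r'$, and the replies are the arcs $R_s\xrightarrow{d'}R_s'$.
\item The target of the reply is $(R_r',R_s',\beta',\varepsilon')$. Here $\beta'=1$ exactly when $d>0$, and $\varepsilon'=1$ exactly when $\varepsilon=1$ or the observations of $R_r'$ and $R_s'$ differ.
\item The weight of the reply is $d-d'$ if $\varepsilon=0$, and $1$ if $\varepsilon=1$.
\end{itemize}
The corresponding game in~\cite{CP12} ends with value $\infty$ when an observation cannot be matched. Ours continues, since Definition~\ref{def:sim} still gives payoff $0$ if time then fails to diverge.

\begin{lemma}\label{lem:round}
For $G=G(A_r,s_r,A_s,s_s)$ and each $F$, we have, in $[0,\infty]$,
\[
\val_F(G)\le\Sim_F(s_r,s_s)+1
\qquad\text{and}\qquad
\Sim_F(s_r,s_s)\le\val_F(G)+1 .
\]
\end{lemma}

\begin{proof}
A timed play projects to a play of $G$ when each step is replaced by its arc. We compare their payoffs in the three cases of Definition~\ref{def:sim}.
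\begin{enumerate}
\item The sequence $(\tau^r_n)$ is bounded exactly when finitely many steps of $A_r$ have a tick, that is, when the projection visits $B$ finitely often. Then both payoffs are $0$.
\item Otherwise, if the observations ever differ, the counter eventually grows by $1$ in every round. Then both payoffs are $\infty$.
\item Otherwise the counter after $n$ rounds is $\lfloor\tau^r_n\rfloor-\lfloor\tau^s_n\rfloor$. Its absolute value is within $1$ of $|\tau^r_n-\tau^s_n|$. The function $F$ is monotone and commutes with adding a constant, so each payoff is at most the other plus $1$.
\end{enumerate}

It remains to transfer strategies of player~1, using Lemma~\ref{lem:regions}. Given a strategy in $G$, she plays the timed game by projecting the history and making a step that realizes the prescribed arc. Given a timed strategy, she plays $G$ while maintaining a timed history. She realizes each challenge by a step of $A_r$, lets the timed strategy answer, and replies with the arc of that answer. In both directions, every play of the new strategy is related by projection to a play of the old one. The two inequalities follow. \qed
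\end{proof}

\subsection{The Final Algorithm}

For an integer $\alpha\ge1$, let $\alpha A$ be the automaton $A$ with all constants multiplied by $\alpha$. Let $\alpha s$ be the state $s$ with all clock values multiplied by $\alpha$. The algorithm returns
\[
h_{F,\alpha}(s_r,s_s)=\frac1\alpha\cdot\val_F\big(G(\alpha A_r,\alpha s_r,\alpha A_s,\alpha s_s)\big).
\]

\begin{theorem}\label{thm:main}
Let $A_r,A_s$ be timed automata with bounded clocks, let $s_r,s_s$ be any states of them, let $F\in\{\Max,\Lim,\Avg\}$, and let $\alpha\ge1$ be an integer. Then either
\begin{enumerate}
\item $\Sim_F(s_r,s_s)$ and $h_{F,\alpha}(s_r,s_s)$ are both $\infty$; or
\item they are both finite, and $|\Sim_F(s_r,s_s)-h_{F,\alpha}(s_r,s_s)|\le1/\alpha$.
\end{enumerate}
Moreover, $h_{F,\alpha}(s_r,s_s)$ can be computed from $A_r$, $A_s$, $F$, $\alpha$ and the regions of $\alpha s_r$ and $\alpha s_s$ dated~$0$. In particular, it can be computed for states given by rational clock values.
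\end{theorem}

\begin{proof}
Multiplying all clock values and durations by $\alpha$ is a bijection from the steps of $A$ to those of $\alpha A$. It multiplies every payoff by $\alpha$, so the distance between $\alpha s_r$ and $\alpha s_s$ is $\alpha\cdot\Sim_F(s_r,s_s)$. Apply Lemma~\ref{lem:round} to the scaled automata and divide by $\alpha$. The counter game can be constructed by Lemma~\ref{lem:regions}, and its value can be computed by Theorem~\ref{thm:counter}. \qed
\end{proof}

\section{Concluding Remarks}

For automata with bounded clocks, all three distances have been approximated by testing the single statement $P(t,K)$. We have computed values only, and have not treated the synthesis of optimal strategies or the running time.

On the last point, an intermediate result~\cite[Theorem~4]{CP12} states a time bound for the counter games that is polynomial in the size of the graph and the largest weight. The approximation theorem does not need this bound, and we do not recover it. For $\Lim$ and $\Avg$ it would imply $\mathrm{P}=\mathrm{PSPACE}$, by a variant of the usual reduction for one-counter games~\cite{Ser06}. Emptiness of alternating finite automata over a one-letter alphabet is PSPACE-hard (a result of Holzer; see~\cite{JS07}), and by dualization so is universality. Given such an automaton, build the following game.
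\begin{itemize}
\item In the initial state, the only one outside $B$, player~2 either increments the counter and stays, or moves to the initial state of the automaton.
\item At an automaton state $p$, player~1 may decrement the counter and enter the transition formula of $p$. There she resolves disjunctions and player~2 resolves conjunctions, until an automaton state is reached. If $p$ is accepting, she may instead move to a sink.
\end{itemize}
All other weights are $0$. Once the initial state is left, reaching the sink with counter $c$ gives payoff $|c|$, and never reaching it gives $\infty$. After $n$ increments, player~1 can force the sink with counter $0$ exactly when the word of length $n$ is accepted. So both values are $0$ if the automaton accepts every word, and at least $1$ otherwise.

\begin{thebibliography}{BHMRZ17}

\bibitem[AD94]{AD94}
R.~Alur and D.~L. Dill.
A theory of timed automata.
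\emph{Theoretical Computer Science} 126(2):183--235, 1994.

\bibitem[BCDGR11]{BCDGR11}
L.~Brim, J.~Chaloupka, L.~Doyen, R.~Gentilini and J.-F. Raskin.
Faster algorithms for mean-payoff games.
\emph{Formal Methods in System Design} 38(2):97--118, 2011.

\bibitem[BHMRZ17]{BHMRZ17}
P.~Bouyer, P.~Hofman, N.~Markey, M.~Randour and M.~Zimmermann.
Bounding average-energy games.
In \emph{FoSSaCS}, 2017. arXiv:1610.07858.

\bibitem[BL12]{BL12}
M.~Boja\'nczyk and S.~Lasota.
A machine-independent characterization of timed languages.
In \emph{ICALP}, 2012.

\bibitem[BMRLL18]{BMRLL18}
P.~Bouyer, N.~Markey, M.~Randour, K.~G. Larsen and S.~Laursen.
Average-energy games.
\emph{Acta Informatica} 55, 2018. arXiv:1512.08106.

\bibitem[B\"uc62]{Buc62}
J.~R. B\"uchi.
On a decision method in restricted second order arithmetic.
In \emph{Logic, Methodology and Philosophy of Science}, pages 1--11. Stanford University Press, 1962.

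\bibitem[CF13]{CF13}
K.~Chatterjee and N.~Fijalkow.
Infinite-state games with finitary conditions.
In \emph{CSL}, 2013. arXiv:1301.2661.

\bibitem[CHJ05]{CHJ05}
K.~Chatterjee, T.~A. Henzinger and M.~Jurdzi\'nski.
Mean-payoff parity games.
In \emph{LICS}, 2005.

\bibitem[CP12]{CP12}
K.~Chatterjee and V.~S. Prabhu.
Quantitative timed simulation functions and refinement metrics for timed systems.
arXiv:1212.6556, 2012.

\bibitem[CP13]{CP13}
K.~Chatterjee and V.~S. Prabhu.
Quantitative timed simulation functions and refinement metrics for real-time systems.
In \emph{HSCC}, pages 273--282, 2013.

\bibitem[CP15]{CP15}
K.~Chatterjee and V.~S. Prabhu.
Quantitative temporal simulation and refinement distances for timed systems.
\emph{IEEE Transactions on Automatic Control} 60(9):2291--2306, 2015.

\bibitem[HMP05]{HMP05}
T.~A. Henzinger, R.~Majumdar and V.~S. Prabhu.
Quantifying similarities between timed systems.
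In \emph{FORMATS}, 2005.

\bibitem[JS07]{JS07}
P.~Jan\v{c}ar and Z.~Sawa.
A note on emptiness for alternating finite automata with a one-letter alphabet.
\emph{Information Processing Letters} 104(5):164--167, 2007.

\bibitem[LLZ16]{LLZ16}
K.~G. Larsen, S.~Laursen and M.~Zimmermann.
Limit your consumption! Finding bounds in average-energy games.
In \emph{QAPL}, 2016. arXiv:1510.05774.

\bibitem[MS85]{MS85}
D.~E. Muller and P.~E. Schupp.
The theory of ends, pushdown automata, and second-order logic.
\emph{Theoretical Computer Science} 37:51--75, 1985.

\bibitem[Ser06]{Ser06}
O.~Serre.
Parity games played on transition graphs of one-counter processes.
In \emph{FoSSaCS}, 2006.

\bibitem[Zie98]{Zie98}
W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on infinite trees.
\emph{Theoretical Computer Science} 200:135--183, 1998.

\end{thebibliography}

\end{document}
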